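\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\algoname}[1]{\textnormal{\textsc{#1}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Routing at Maximum Throughput\\ with Quadratic Queues and Energy Cap 3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic routing on a multiple access channel with $n\ge 3$ stations, of which at most three may be switched on in a round.
Packets are injected by an unknown leaky-bucket adversary of rate~$\rho$ and burstiness coefficient~$\beta$, and a packet is delivered only if its destination is switched on when it is transmitted.
Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski showed that the maximum rate $\rho=1$ can be handled with at most $2n^3+\beta$ queued packets, using $\cO(\log n)$ control bits per message.
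We reduce this bound to $14n^2+\beta$ in the same model, and we obtain $\cO(n^2)+\beta$ with a single control bit per message.
Every deterministic algorithm can be forced to queue $\binom n2+\lfloor\beta\rfloor$ packets at rate~$1$, whatever its energy cap and message size, and stability at this rate is impossible without control bits or with energy cap~$2$.
So one algorithm has the least possible energy cap, the least possible number of control bits, and asymptotically smallest queues at rate~$1$.
We also give an algorithm with energy cap~$3$ and $\cO(\log n)$ control bits that keeps the queue bound $\cO(n^2)+\beta$ and has the asymptotically optimal latency $\cO(n+\beta)$ for each fixed $\rho<1$.
None of our algorithms uses relays.
The last result answers two questions of Chlebus et al.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A station attached to a shared channel can save energy by switching off, but then it misses the packets addressed to it.
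Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski~\cite{CHJKK} proposed a model of this conflict.
There are $n$ stations, and an \emph{energy cap} limits how many of them are switched on in a round.
An adversary of injection rate~$\rho$ and burstiness coefficient~$\beta$ keeps injecting packets, choosing the source and the destination of each.
Only the source knows that a packet exists, so the destination has to be told when to switch on.
At the maximum rate $\rho=1$, almost all such coordination must take place in rounds that also deliver packets.

The main result of~\cite{CHJKK} is algorithm \algoname{Orchestra}, which handles rate~$1$ with energy cap~$3$ and at most $2n^3+\beta$ queued packets.
On a channel without an energy cap, $\cO(n^2+\beta)$ queued packets suffice~\cite{CKR}.
We show that the cap does not cost this extra factor of~$n$, even when each message carries only one control bit.

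\paragraph{A summary of the results.}

All algorithms in this paper are deterministic, and $n\ge 3$ throughout.
We give algorithm \algoname{Book-Ahead}, which has energy cap~$3$ and uses no relays.
With $\cO(\log n)$ control bits per message, as allowed in~\cite{CHJKK}, it queues at most $14n^2+\beta$ packets at rate~$1$.
With one control bit per message, it queues $\cO(n^2)+\beta$ packets (Theorem~\ref{thm:main}).

The one-bit version is optimal at rate~$1$ in three respects.
Energy cap~$2$ does not allow stability~\cite[Theorem~2]{CHJKK}.
Neither do messages without control bits (Theorem~\ref{thm:plain}, which adapts a known fact about broadcasting).
Finally, every algorithm can be forced to queue $\binom n2+\lfloor\beta\rfloor$ packets (Theorem~\ref{thm:lower}).
The optimal queue size at rate~$1$ is therefore $\Theta(n^2)+\beta$ for every energy cap of at least~$3$ and every positive number of control bits.

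Our second algorithm, \algoname{Hint-Hop}, has energy cap~$3$, uses $\cO(\log n)$ control bits and no relays, and also queues $\cO(n^2)+\beta$ packets at rate~$1$.
In addition, its latency is $\cO(n+\beta)$ for each fixed $\rho<1$, with a constant that depends on~$\rho$ (Theorem~\ref{thm:latency}).
Chlebus et al.\ asked whether, under a non-trivial energy cap, latency $\cO(n)$ can be attained by one algorithm for all rates below~$1$, and whether it can be attained without relays.
Both answers are positive.
Table~\ref{tbl:results} compares the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll|cccc|c}
\hline
Result & Source & Injection & Latency & Queues & Cap & Control bits\\
\hline\hline
\algoname{Orchestra} & \cite{CHJKK} & $\rho=1$ & & $2n^3+\beta$ & $3$ & $\cO(\log n)$\\
\algoname{Book-Ahead} & Thm.~\ref{thm:main} & $\rho=1$ & & $14n^2+\beta$ & $3$ & $\cO(\log n)$\\
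\algoname{Book-Ahead} & Thm.~\ref{thm:main} & $\rho=1$ & & $\cO(n^2)+\beta$ & $3$ & $1$\\
Lower bound & Thm.~\ref{thm:lower} & $\rho=1$ & & $\binom n2+\lfloor\beta\rfloor$ & any & any\\
Impossibility & Thm.~\ref{thm:plain} & $\rho=1$ & & unbounded & any & $0$\\
Impossibility & \cite{CHJKK} & $\rho=1$ & & unbounded & $2$ & $\cO(\log n)$\\
\hline
\algoname{Count-Hop} & \cite{CHJKK} & $\rho<1$ & $\cO(n^2+\beta)$ & & $2$ & $\cO(\log n)$\\
\algoname{Hint-Hop} & Thm.~\ref{thm:latency} & $\rho<1$ & $\cO(n+\beta)$ & & $3$ & $\cO(\log n)$\\
\algoname{Hint-Hop} & Thm.~\ref{thm:latency} & $\rho=1$ & & $\cO(n^2)+\beta$ & $3$ & $\cO(\log n)$\\
\hline
\end{tabular}
\caption{\label{tbl:results}
Earlier and new bounds for deterministic routing.
The latency bounds are for a fixed~$\rho$.
All the listed algorithms route directly, while Theorems~\ref{thm:lower} and~\ref{thm:plain} allow relays.}
\end{table}

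\paragraph{Previous and related work.}

Besides \algoname{Orchestra}, Chlebus et al.~\cite{CHJKK} gave algorithm \algoname{Count-Hop}, which has energy cap~$2$ and latency at most $2(n^2+\beta)/(1-\rho)$.
We take from \algoname{Orchestra} the division of a round among a transmitter, a receiver, and a station that learns a future schedule.
We take from \algoname{Count-Hop} the use of phases run by a coordinator.
The model is also treated in a journal article~\cite{TOPC}, where the cap is called channel restraint.
Its full text was not available to us, and the bounds and questions we quote are those of the arXiv text of~\cite{CHJKK}.

In \emph{broadcasting}, a packet leaves the system as soon as it is transmitted successfully.
Chlebus, Kowalski and Rokicki~\cite{CKR} gave the broadcast algorithm \algoname{Move-Big-To-Front}, with $\cO(n^2+\beta)$ queued packets at rate~$1$.
They proved a lower bound of $(\frac n2-1)^2$, and showed that stability at this rate requires control bits and is incompatible with eventually transmitting every packet.
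We use their move-to-front rule.
Our lower bounds follow their strategy of forcing one wasted round after another, and Theorem~\ref{thm:lower} doubles their leading constant.

Bie\'nkowski et al.~\cite{BJKK} gave a competitive broadcast algorithm that alternates between scanning the stations and trimming their queues; \algoname{Book-Ahead} alternates in a similar way.
Hradovich, Klonowski and Kowalski~\cite{HKK} obtained $\cO(n^2+\beta)$ queues for broadcasting with two stations switched on per round.
Their packets have no destinations to be woken up, so this result does not cover routing.
Anantharamu et al.~\cite{ACKR} studied the latency of broadcasting without an energy cap.

Our one-bit protocol rests on superconcentrators of linear size, due to Valiant~\cite{Valiant} and Pippenger~\cite{Pip77}, and on the halving recursion by which Pippenger~\cite{Pip78} built generalizers from them.
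We use these networks as listening schedules.
The hints of \algoname{Hint-Hop} come from Hall's theorem applied to a random graph, as in the multiple-choice hashing of Fotakis et al.~\cite{FPSS}.

\section{Technical Preliminaries}
\label{sec:preliminaries}

We use the model of~\cite{CHJKK}.
The stations are named $0,\ldots,n-1$.
They start together and work in synchronous rounds.
We write $[r]=\{1,\ldots,r\}$.

\paragraph{Messages.}

In each round a station is either on or off.
A station that is on transmits a message or listens.
A message is \emph{heard} if it is the only one transmitted in its round, and then it reaches exactly the stations that are on.
A station that switches off sets a timer, which fixes the round of its return.
The \emph{energy cap} bounds the number of stations that are on in any round.
A message holds at most one packet, possibly with some \emph{control bits}.
In a \emph{plain-packet} algorithm, every message is a packet and nothing more.

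\paragraph{Packet generation.}

A packet consists of the name of its destination and of a content, which has no influence on the algorithm.
An adversary of \emph{type} $(\rho,\beta)$, where $0<\rho\le 1$ and $\beta\ge 1$, injects at most $\rho t+\beta$ packets in any $t$ consecutive rounds.
It may inject into stations that are off.
Our algorithms never transmit a packet in the round of its injection, but our lower bounds allow this.

\paragraph{Routing.}

A packet is \emph{delivered}, and leaves the system, when it is heard while its destination is on.
A packet that is heard but not delivered may be taken over by another station that is on, called a \emph{relay}.
An algorithm without relays \emph{routes directly}.
The \emph{queue size} in a round is the number of packets in the system at the end of this round.
An algorithm is \emph{stable} against an adversary if the queue size stays bounded.
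Its \emph{latency} is the supremum of the times from injection to delivery.
It is \emph{universal} if its latency is finite against each adversary of rate less than~$1$.
As with \algoname{Orchestra}, an individual packet may wait forever at rate~$1$.

\paragraph{Knowledge.}

A station knows $n$, its own name and the round number, but it does not know $\rho$ or~$\beta$.
Its actions are determined by this knowledge, the injections into it, and the feedback from the rounds in which it was on.
Local computation is not charged for.

\paragraph{Void rounds.}

A round is \emph{void} if it delivers no packet.
Both algorithms are analyzed by means of the following lemma.

\begin{lemma}
\label{lem:accounting}
Let an execution against an adversary of type $(\rho,\beta)$ be partitioned into consecutive intervals.
Let each finite interval have a distinguished final segment of at most $W$ rounds, called its \emph{tail}; an infinite interval has no tail.
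Suppose that
\begin{enumerate}
\item[\rm (a)] each interval has at most $V$ void rounds outside its tail, and
\item[\rm (b)] each packet injected before a tail begins is delivered by the end of this tail.
\end{enumerate}
Then the queue size never exceeds $V+W+\beta$.
If $\rho<1$ then the latency is at most $2W+\frac{V+W+\beta}{1-\rho}$.
\end{lemma}

\begin{proof}
Suppose that the $\ell$th round of an interval is outside the tail.
By~(b), every packet present during the first $\ell$ rounds of the interval was injected in these rounds or in the preceding tail.
By~(a), the queue size in the $\ell$th round is at most
\begin{equation}
\label{eqn:accounting}
\rho(W+\ell)+\beta-(\ell-V)\le V+W+\beta-(1-\rho)\ell\ .
\end{equation}
Next take a round of a tail that is followed by $r$ more rounds of this tail.
By~(b), at most $r$ of the queued packets were injected before the tail.
At most $W-r+\beta$ were injected during it, so the queue size is at most $W+\beta$.

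If $\rho<1$ then $\ell\le\frac{V+W+\beta}{1-\rho}$, because the bound~\eqref{eqn:accounting} cannot be negative.
So all the intervals are finite.
A packet waits at most for the rest of one tail and for one whole interval.
\end{proof}

\section{Minimizing Queues at Maximum Throughput}
\label{sec:throughput}

We first show how a station can announce a schedule for $\Theta(n)$ packets in $\cO(n)$ rounds, with one control bit per round.
Then we give the routing algorithm and the lower bounds.

\subsection{Announcing a schedule}
\label{subsec:briefing}

An \emph{$N$-briefing} is a procedure with a fixed number of rounds, in which one station, the \emph{speaker}, transmits control bits.
The speaker alone is given nonnegative integer \emph{demands} $w_0,\ldots,w_{n-1}$ with sum $w\le N$.
Every station decides when to listen from its name and the bits it has heard so far, and at most one station may listen in a round.
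At the end, each station~$d$ must know a set $I_d$ of size~$w_d$, where these sets partition~$[w]$.
The speaker must know all the sets.
If the speaker is itself due to listen, it simply uses the bits it transmits.

With $\cO(\log N)$ bits per round, $n$ rounds suffice: the sets are intervals, and each station in turn is told the endpoints of its own.
Sending these endpoints bit by bit would take $\Theta(n\log N)$ rounds.
To avoid the logarithmic factor, we use sets that need not be intervals.

An \emph{$N$-superconcentrator} is a directed acyclic graph with $N$ inputs of in-degree~$0$ and $N$ other vertices, called outputs, of out-degree~$0$, in which any $r$ inputs can be joined to any $r$ outputs, in some order, by $r$ vertex-disjoint paths.
There is an absolute integer constant $\sigma$ such that for every~$N$ some $N$-superconcentrator has at most $\sigma N$ edges~\cite{Valiant,Pip77}.

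\begin{lemma}
\label{lem:briefing}
If $N\ge n$ is a power of~$2$, then there is an $N$-briefing of $4\sigma N$ rounds with one control bit per round.
\end{lemma}

\begin{proof}
We work in a more general setting, in which $N$ is any power of~$2$.
Some stations are \emph{participants} and hold distinct labels from~$[N]$.
Only participants have demands and may listen.
Each participant knows its label, and the speaker knows all the labels.
The lemma is the case in which each station~$d$ holds the label $d+1$.

We begin with an operation called a \emph{transfer}.
The speaker chooses a set $X$ of participants and a set $Y\subseteq[N]$ with $|X|=|Y|$.
The members of $X$ are to learn distinct elements of~$Y$, and the other participants are to learn that they were not chosen.

Fix an $N$-superconcentrator with at most $\sigma N$ edges, with the inputs and the outputs each numbered by~$[N]$.
Order its edges so that those entering a vertex precede those leaving it, and devote one round to each edge.
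The speaker selects vertex-disjoint paths from the inputs numbered by the labels of~$X$ to the outputs numbered by~$Y$.
Every participant keeps a current vertex, initially the input numbered by its label.
In the round of an edge $(x,y)$, the speaker sends~$1$ if this edge is on a selected path and $0$ otherwise.
A participant listens in this round if its current vertex is~$x$, and it moves to~$y$ if it hears~$1$.

A member of $X$ follows its own path to an output in~$Y$.
Any other participant stays at its input, which is on no selected path because inputs have in-degree~$0$.
Hence two participants never share a vertex, and at most one listens in a round.
The transfer takes at most $\sigma N$ rounds, and the speaker knows its outcome.

We now build the briefing by induction on~$N$.
If $N=1$ then there is at most one participant, and one bit tells it its demand.
For $N>1$, put $w'=\sum_d\lfloor w_d/2\rfloor\le N/2$ and proceed in three steps.
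\begin{enumerate}
\item
There are at most $N/2$ participants with $w_d\ge 2$.
A transfer gives them distinct temporary labels from $[N/2]$.
\item
These participants run an $(N/2)$-briefing with the temporary labels and the demands $\lfloor w_d/2\rfloor$.
A participant $d$ puts $2j-1$ and $2j$ into $I_d$ for each number $j$ it obtains.
\item
Exactly $w-2w'$ participants have odd demands.
A transfer that uses the original labels gives them distinct numbers from $\{2w'+1,\ldots,w\}$, which they add to their sets.
\end{enumerate}
The resulting sets have the required sizes and partition~$[w]$.
The number of rounds does not depend on the demands, and it is at most $2\sigma N+4\sigma(N/2)=4\sigma N$.
We add rounds without a listener to obtain equality.
\end{proof}

\subsection{An algorithm with quadratic queues}
\label{subsec:book-ahead}

In \algoname{Orchestra}, a station transmits for $n-1$ rounds whenever its turn comes, even if it has no packets, and this can happen about $n$ times to each station.
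In algorithm \algoname{Book-Ahead}, a station that is asked about its queue transmits only once.
Its answer is spread by a station that has many packets ready to be delivered.

The algorithm uses an $N$-briefing of $T$ rounds and two more parameters $c$ and~$g$.
It has two versions:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|cccc}
Control bits & $N$ & $T$ & $c$ & $g$\\
\hline
$\cO(\log n)$ & $4n$ & $n$ & $1$ & $1$\\
$1$ & $2^{\lceil\log_2 n\rceil}$ & $4\sigma N$ & $8\sigma+2$ & $2$
\end{tabular}
\end{center}
The first version uses the briefing by intervals, and the second uses Lemma~\ref{lem:briefing}.
We put
\[
R=T+n\ ,\qquad L=cN\ ,\qquad K=R+2n\ ,\qquad H=nK\ .
\]
In both versions $L\ge 2R$, and each of $R$, $L$, $K$ is $\cO(n)$.

\paragraph{Lines.}

Each station maintains a first-in-first-out sequence of entries, called its \emph{line}.
An entry is one of the station's packets or a \emph{blank}.
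A queued packet that is not in a line is \emph{unbooked}.
An entry has at most one \emph{owner}, which is a station that knows the entry's place in the line.
A packet in a line is always owned by its destination.
We write $B$ for the current total length of the lines.

Every round has one speaker and at most one listener.
The speaker removes the first entry from its line.
It transmits the control bits meant for the listener, together with this entry if it is a packet.
The stations that are on are the speaker, the listener, and the owner of the removed entry.
So a round is void only if the removed entry is a blank.
We will show that the speaker's line is never empty.

\paragraph{Bookings.}

A \emph{bundle} is a nonempty set of at most $c$ packets with a common destination.
It is \emph{full} if it has exactly $c$ packets.
To make a \emph{booking}, a station~$v$ chooses at most $N$ disjoint bundles of its unbooked packets.
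It is then the speaker of a briefing in which $w_d$ is the number of chosen bundles addressed to~$d$.
During these $T$ rounds it removes entries from its line as usual.

At the end of the briefing, $v$ appends $L$ entries to its line, arranged in $N$ blocks of $c$ entries.
Station~$d$ owns the blocks numbered by~$I_d$, and each of them holds one of the bundles addressed to~$d$.
The unused places are blanks.
A booking of $N$ full bundles adds no blanks.

A station is \emph{big} if its unbooked packets include $N$ disjoint full bundles.
If a station is not big, then $g$ bookings suffice for all its unbooked packets.
Indeed, they can be split into fewer than $N$ full bundles and at most $n\le N$ other bundles, and the latter do not occur when $c=1$.

\paragraph{Polls.}

A \emph{poll} of a station~$v$ takes $n$ rounds.
Its \emph{herald} is the station with the longest line at the start of the poll; ties are always broken by names.
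In the first round, $v$ speaks and the herald listens.
The control bit is the \emph{answer}, yes or no, to whether $v$ was big at the start of the poll.
In the other $n-1$ rounds, the herald speaks and repeats the answer, while the other stations listen one at a time in the order of names.
The herald may be $v$ itself.

\paragraph{Epochs.}

An execution is a sequence of \emph{epochs}, one of which may last forever.
The lines are empty between epochs.
An epoch opens by placing $K$ blanks without owners in every line, so that $B=H$, and by arranging the stations in a \emph{list} ordered by names.
This takes no time.

The epoch continues with \emph{sweeps}.
A sweep starts with $v$ equal to the first station on the list, and repeatedly polls~$v$.
What follows a poll depends on the answer.
\begin{description}
\item[\rm Yes:]
Station $v$ books $N$ full bundles.
If $B<H$ afterwards, then $v$ is polled again.
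Otherwise the sweep \emph{succeeds}, and $v$ moves to the front of the list.
\item[\rm No:]
If $v$ is last on the list, then the sweep \emph{fails}.
Otherwise $v$ is replaced by its successor on the list, which is polled next.
\end{description}
A successful sweep is followed by \emph{trimming}: as long as $B>H$, the station that currently has the longest line speaks for one round.
Then a new sweep begins.

A failed sweep is followed by the \emph{closing} of the epoch.
First, each station in turn makes $g$ bookings, possibly of no bundles, which cover all the packets it held unbooked at the start of its last poll.
Then each station in turn speaks until its line is empty.

\paragraph{Setting the timers.}

The list, the lengths of all the lines, and the sequence of speakers depend only on the answers in polls.
Every station learns each answer before the poll ends, and the answers given so far determine the speakers up to the end of the next poll.
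An owner can therefore follow the place of its entry without being on.
The listening rounds in a poll are fixed, and those in a briefing follow from the bits already heard.
Thus a station that switches off can always compute the next round in which it is needed.

\begin{lemma}
\label{lem:nonempty}
The speaker's line is nonempty at the start of every round of an epoch.
\end{lemma}

\begin{proof}
We use induction on rounds, so we may assume that each earlier round of the epoch removed one entry.
Then every sweep so far began with $B=H$.
A poll answered no decreases $B$ by~$n$.
A poll answered yes and the following booking take $R$ rounds together, and they increase $B$ by $L-R\ge R$.

Fewer than $n$ answers no precede any poll within its sweep.
So $B\ge H-n^2$ when a poll starts, and the herald then has at least $K-n=R+n$ entries.
It speaks at most $n$ times in the poll.
A speaker in trimming has more than $K$ entries.
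This proves the claim for the rounds in which a herald repeats an answer and for the rounds of trimming.
The claim holds by definition in the second part of the closing.

Fix a station~$v$.
It remains to consider the rounds in which $v$ gives an answer or makes a booking; call them the \emph{own} rounds of~$v$.
Divide the epoch into \emph{periods} by cutting it at the end of each booking of~$v$.
Station $v$ has at least $R$ entries when a period starts, as $K,L\ge R$.
By the previous paragraph, it also has at least $R$ entries after each round in which it repeats an answer or trims.
It therefore suffices to show that a period has at most $R$ own rounds.

Consider the answers of $v$ in one period, up to and including the current round.
A yes is followed by a booking, which ends the period.
After a no, station $v$ is not polled again in the same sweep, and a failed sweep is the last one of the epoch.
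So between two consecutive answers of $v$ in the period, a sweep succeeds at a station located behind~$v$ on the list.
This increases the position of~$v$ by one.
The position of $v$ can decrease only at the end of its own booking.
Hence $v$ has different positions at all these answers, and there are at most $n$ of them.
The period contains at most one booking of~$v$, so it has at most $n+T=R$ own rounds.
\end{proof}

We define the \emph{tail} of a finite epoch as its failed sweep together with its closing.

\begin{lemma}
\label{lem:epoch}
Whatever packets are present when an epoch opens, the epoch satisfies conditions {\rm (a)} and {\rm (b)} of Lemma~\ref{lem:accounting} with $V=H$, and its tail has at most $W=2n^2+H+gLn$ rounds.
\end{lemma}

\begin{proof}
A failed sweep has exactly $n$ answers no.
Let it have $y$ answers yes, so that it lasts $n^2+yR$ rounds.
If $y>0$, then right after its last booking we have
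\[
H-n^2+yR\le B<H\ .
\]
So $yR<n^2$, and the sweep lasts fewer than $2n^2$ rounds.
It ends with $B<H$.
The closing adds $gLn$ entries and removes one in each round, so it lasts at most $H+gLn$ rounds.
This bounds the length of the tail, and it shows that an infinite epoch has no closing.

All the bookings before the closing consist of $N$ full bundles.
The only blanks until then are the $H$ initial ones, and each void round removes one of them by Lemma~\ref{lem:nonempty}.
This gives~(a).

Finally, consider a packet injected into a station $v$ before the tail.
When $v$ answers no in the failed sweep, either the packet has already been booked, or it is among those that $v$ will book in the closing.
The closing empties all the lines, so the packet is delivered.
This gives~(b).
\end{proof}

\begin{theorem}
\label{thm:main}
Algorithm \algoname{Book-Ahead} routes directly with energy cap~$3$.
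Against an adversary of type $(1,\beta)$, its queue size is at most $14n^2+\beta$ in the version with $\cO(\log n)$ control bits per message, and at most $\cO(n^2)+\beta$ in the version with one control bit per message.
Against an adversary of type $(\rho,\beta)$ with $\rho<1$, both versions have latency $\cO\bigl(\frac{n^2+\beta}{1-\rho}\bigr)$.
\end{theorem}

\begin{proof}
Only a speaker, a listener and an owner are on in a round, and a packet is transmitted only when its destination is on.
Apply Lemma~\ref{lem:accounting} to the epochs.
By Lemma~\ref{lem:epoch}, both $V$ and $W$ are $\cO(n^2)$ in either version.
In the first version we have $K=L=4n$ and $g=1$, which gives $V=4n^2$ and $W=10n^2$.
\end{proof}

\subsection{Lower bounds for maximum throughput}
\label{subsec:lower}

In this subsection the energy cap is arbitrary and relays are allowed.
Fix an algorithm and a set~$S$ of at least two stations.
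The adversary injects only into~$S$, and all its packets have the same content.
Packets injected into station~$0$ are addressed to station~$1$, and all other packets are addressed to station~$0$.

A packet is \emph{fresh} until it is heard for the first time.
A fresh packet is still held by the station into which it was injected.
A round is \emph{lost} if no fresh packet is heard in it.
In a round that is not lost, exactly one station transmits, and it uses up one of its fresh packets.

A finite prefix of an execution is \emph{balanced} if it has one injection per round, except for rounds with two injections and rounds with none, and these exceptional rounds alternate in the pattern $2,0,\ldots,2,0$.
The empty prefix is balanced.
A balanced prefix is legal for type $(1,1)$, and it ends with as many fresh packets as it has lost rounds.
A finite continuation of a prefix is \emph{steady} if it has one injection per round, except for at most one round with two.
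A balanced prefix is \emph{saturated} if none of its steady continuations contains a lost round.
Extending a saturated prefix by one injection per round gives another saturated prefix.

Suppose that no saturated prefix exists.
Then the adversary can repeatedly append a steady continuation with a lost round, followed by a round without injections when this is needed to restore balance.
This gives an execution of type $(1,1)$ with unbounded queues.
So it suffices to study saturated prefixes.

Fix a saturated prefix, distinct stations $a,a'\in S$, and $\ell\ge 1$.
Number the rounds after the prefix from~$1$.
Let $E_{i,j}$ be the continuation of $\ell$ rounds that injects a packet into~$a$ in each of the rounds $1,\ldots,i$ and a packet into~$a'$ in each of the rounds $j+1,\ldots,\ell$.
All the continuations in the chain
\begin{equation}
\label{eqn:chain}
E_{0,0},\ E_{1,0},\ E_{1,1},\ E_{2,1},\ \ldots,\ E_{\ell,\ell-1},\ E_{\ell,\ell}
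\end{equation}
are steady.
The first injects only into~$a'$, and the last injects only into~$a$.

\begin{lemma}
\label{lem:chain}
If the same sequence of messages is heard in the first $\ell-1$ rounds of all the continuations in~\eqref{eqn:chain}, then the same station transmits in round~$\ell$ of all of them.
\end{lemma}

\begin{proof}
Two neighbors in the chain differ in the injections into one station only.
Every other station acts identically in round~$\ell$ of both.
This round is lost in neither, so each has exactly one transmitter, and the two transmitters must coincide.
\end{proof}

\begin{lemma}
\label{lem:elimination}
For every saturated prefix and every $A\subseteq S$ with $|A|\ge 2$, there are a station $a\in A$ and a finite continuation with one injection per round, always into~$a$, in which each station of $A\setminus\{a\}$ transmits.
\end{lemma}

\begin{proof}
Let $E$ be the continuation without any injections.
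It has a first lost round~$\ell$, because there are finitely many fresh packets.

Let $r<\ell$, and consider a steady continuation of at least $r$ rounds that injects only into stations that do not transmit in rounds $1,\ldots,r$ of~$E$.
We observe that it has the same transmitters and messages as $E$ in these rounds.
This follows by induction on the round.
The station that transmits in~$E$ has the same history in both continuations, so it sends the same message.
No other station transmits, because the round is not lost.

Now count the stations of $A$ that have not yet transmitted in~$E$.
The count starts at $|A|\ge 2$, and it drops by at most one in each round before~$\ell$.
If it equals~$1$ after some round $r<\ell$, let $a$ be the remaining station and inject into $a$ for $r$ rounds.
By the observation, this continuation is as required.

Otherwise, two stations $a,a'\in A$ do not transmit before round~$\ell$ of~$E$.
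By the observation, all the continuations in~\eqref{eqn:chain} have the same messages as $E$ before round~$\ell$.
By Lemma~\ref{lem:chain}, one station~$v$ is the only transmitter in round~$\ell$ of both $E_{0,0}$ and~$E_{\ell,\ell}$.
By symmetry, we may assume that $v\ne a$.
In round~$\ell$ of~$E$, station~$a$ acts as in~$E_{0,0}$, so it does not transmit.
All the other stations act as in~$E_{\ell,\ell}$, so $v$ alone transmits, and it sends a fresh packet.
This contradicts the choice of~$\ell$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For every deterministic routing algorithm for $n\ge 3$ stations, with any energy cap and any number of control bits, an adversary of type $(1,\beta)$ can make the queue size at least $\binom n2+\lfloor\beta\rfloor$.
\end{theorem}

\begin{proof}
Let $S$ consist of all the stations.
We may assume that there is a saturated prefix~$P$, since otherwise the queues can be made unbounded.
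Start from $P$ and $A=S$, and apply Lemma~\ref{lem:elimination} a total of $n-1$ times.
After the $i$th application, append the continuation to the prefix and remove its station~$a_i$ from~$A$.
Let $a_n$ be the station that remains.

During the first $i-1$ of these continuations, station $a_i$ gets no injections and transmits at least $i-1$ times.
No round is lost, so each transmission uses up a fresh packet.
Hence $a_i$ holds at least $i-1$ fresh packets at the end of~$P$, and the queue size is then at least $\sum_{i=1}^n(i-1)=\binom n2$.

No final segment of a balanced prefix has more injections than rounds.
So the adversary may follow $P$ by one round with $\lfloor\beta\rfloor+1$ injections.
At most one packet is delivered in this round.
\end{proof}

The next theorem carries over to routing the corresponding fact about broadcasting from~\cite{CKR}.

\begin{theorem}
\label{thm:plain}
No deterministic plain-packet routing algorithm for $n\ge 3$ stations is stable against the adversary of type $(1,1)$, for any energy cap.
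\end{theorem}

\begin{proof}
Take $S=\{1,2\}$ and suppose that there is a saturated prefix.
Every round of every steady continuation carries the same message, namely a plain packet addressed to station~$0$.
So Lemma~\ref{lem:chain} applies with $a=1$ and $a'=2$, for every~$\ell$.

If the adversary keeps injecting one packet per round into station~$1$, then the other stations transmit only finitely often, since each transmission uses up a fresh packet.
So station~$1$ is the transmitter in round~$\ell$ of $E_{\ell,\ell}$ for all large~$\ell$.
Likewise, station~$2$ is the transmitter in round~$\ell$ of $E_{0,0}$ for all large~$\ell$.
This contradicts Lemma~\ref{lem:chain}.
\end{proof}

\section{Universal Routing with Linear Latency}
\label{sec:latency}

An epoch of \algoname{Book-Ahead} lasts $\Omega(n^2)$ rounds even if there are few packets.
We now add a faster procedure for light traffic.
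A coordinator can learn the destinations of packets from control bits attached to other packets.
The difficulty lies in sending the schedule back, because the coordinator may have no packets of its own.
Naming a round takes $\Omega(\log n)$ bits, so doing this for each packet would make a constant fraction of the rounds void.
The coordinator will instead send hints of $\cO(\log\log n)$ bits.

\subsection{Short hints}

\begin{lemma}
\label{lem:hints}
Let $U$ be a set of size $u\ge 2$, and let $0<\varepsilon\le 1$.
There are $D=\cO(\varepsilon^{-1}\log^2 u)$ functions $f_1,\ldots,f_D\colon U\to[2u]$ with the following property.
For every $X\subseteq U$, one can choose a \emph{hint} $\kappa(x)\in[D]$ for each $x\in X$ so that the values $f_{\kappa(x)}(x)$ are distinct and at most $(1+\varepsilon)|X|$.
\end{lemma}

\begin{proof}
Let $Z=\sum_{y=1}^{2u}1/y$ and $D=\lceil 2Z\varepsilon^{-1}\ln(6u^2)\rceil$.
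Choose all the values $f_i(x)$ independently, each equal to $y$ with probability $1/(yZ)$.

Suppose that the property fails for a set $X$ of size~$s$, and put $s'=\lfloor(1+\varepsilon)s\rfloor$.
By Hall's theorem, there are a set $X'\subseteq X$ of some size $j\ge 1$ and a set $Y\subseteq[s']$ of size $j-1$ such that no value $f_i(x)$ with $x\in X'$ lies in $[s']\setminus Y$.
The set $[s']\setminus Y$ has at least $s'-s+1>\varepsilon s$ elements, each of probability at least $1/(2sZ)$.
For fixed $s$, $X'$ and~$Y$, this event thus has probability at most
\[
\Bigl(1-\frac{\varepsilon}{2Z}\Bigr)^{Dj}\le(6u^2)^{-j}\ .
\]
For a given $j$, there are at most $u\cdot u^j(2u)^{j-1}\le(2u^2)^j$ triples $(s,X',Y)$.
The probability that the property fails for some $X$ is therefore at most $\sum_{j\ge 1}3^{-j}<1$.
\end{proof}

We apply the lemma with $U=\{0,\ldots,2n\}\times[2n^2]$ and $\varepsilon=1/\log_2 n$.
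The functions depend only on~$n$ and are part of the code.
They can be found by exhaustive search; we do not claim an efficient construction.
Put
\[
\eta=\frac{\log_2\log_2(4n)}{\log_2 n}\ .
\]
Then $\varepsilon\le\eta$, and a hint takes $\cO(\eta\log n)$ bits because $D=\cO(\log^3 n)$.

\subsection{An algorithm with linear latency}

Algorithm \algoname{Hint-Hop} works in \emph{phases}, with station~$0$ as the \emph{coordinator}.
The packets present when a phase begins are \emph{old} for this phase.
Let station~$v$ hold $m_v$ of them, and let $m=\sum_v m_v$.
The phase is \emph{heavy} if $m>n^2$, and \emph{light} otherwise.

In the first $n$ rounds of a phase, each station~$v$ in turn reports $\min\{m_v,n^2+1\}$ to the coordinator.
In the next $n$ rounds, the coordinator replies to each station in turn, saying whether the phase is heavy.
The rest of a heavy phase is one epoch of \algoname{Book-Ahead}.
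A light phase delivers exactly the old packets, as follows.

\paragraph{Groups.}

Let $q=\max\{1,\lceil m/n\rceil\}$, so that $q\le n$.
Station~$v$ splits its old packets into $\lceil m_v/q\rceil$ nonempty \emph{groups} of at most $q$ packets.
There are at most $2n$ groups in total.
The coordinator gives them distinct numbers from $[2n]$, consecutive at each station.
Its reply to a station includes $q$ and the first of the station's numbers.
The $i$th packet of group~$j$ has the \emph{tag} $(j,i)\in U$.

The next $2n$ rounds correspond to the group numbers.
In the $j$th of them, the station holding group~$j$, if there is one, tells the coordinator the destination of packet $(j,1)$.

The phase continues with \emph{stages} $r=0,\ldots,\lfloor\log_2 q\rfloor$.
Stage~$r$ delivers the packets $(j,i)$ with $2^r\le i<2^{r+1}$.
The control bits sent with packet $(j,i)$ say whether packets $(j,2i)$ and $(j,2i+1)$ exist, and give their destinations.
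The coordinator hears all these messages.
So when a stage begins, the coordinator knows the tag, the source and the destination of each packet of this stage.

\paragraph{A stage.}

Let the stage have $M$ packets, and let $P_d$ be the set of tags of those addressed to~$d$.
Put $p_d=\lfloor(1+\varepsilon)|P_d|\rfloor\le 2n^2$.
The pairs $(d,y)\in U$ with $y\in[p_d]$ are the \emph{ports} of station~$d$.

The coordinator uses Lemma~\ref{lem:hints} in two steps.
First, it applies the lemma to each set~$P_d$.
A tag $x\in P_d$ gets a hint $\kappa(x)$, which assigns to its packet the port $(d,f_{\kappa(x)}(x))$.
Different packets are assigned different ports.
Second, it applies the lemma to the set of all the ports, which has at most $(1+\varepsilon)M$ elements.
A port~$z$ gets a hint $\kappa'(z)$, which assigns to it the \emph{slot} $f_{\kappa'(z)}(z)$.
The slots are distinct and at most $(1+\varepsilon)^2M$.

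The coordinator prepares a bit string for each station~$v$.
It lists $p_v$ and the hints of the ports of~$v$, in order.
Then, for each packet of the stage held by~$v$, in the order of tags, it lists the hint of the tag and the hint of the assigned port.
From this string, $v$ can compute the slots of its ports.
It can also compute the slots of its packets, since it knows their tags and destinations.

The strings contain at most $4M$ hints in total.
When cut into pieces of $\lceil\log_2 n\rceil$ bits, they give $\cO(n+\eta M)$ pieces.
The coordinator spends $n$ rounds telling each station in turn the interval of rounds in which its pieces will arrive, and when the slots begin and end.
It then sends the pieces, one per round, with only the recipient listening.

The stage ends with $\lfloor(1+\varepsilon)^2M\rfloor$ rounds, one for each possible slot.
The coordinator is on in all of them.
In the slot of a port $(d,y)$, station~$d$ is on, and the packet assigned to this port, if any, is transmitted by its source.
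So every packet of the stage is delivered, with at most three stations on in a round.
Each station learns in advance all the rounds in which it is needed, which lets it set its timer.

\begin{theorem}
\label{thm:latency}
Algorithm \algoname{Hint-Hop} routes directly with energy cap~$3$ and $\cO(\log n)$ control bits per message.
Against an adversary of type $(1,\beta)$, its queue size is at most $\cO(n^2)+\beta$.
Against an adversary of type $(\rho,\beta)$ with $\rho<1$, its latency is at most $C_\rho\,(n+\beta)$, where $C_\rho$ depends only on~$\rho$.
Moreover, there is an absolute constant $C_0$ such that if $1-\rho\ge C_0\,\eta$ then the latency is
\[
\cO\Bigl(\frac{n\log\frac{2}{1-\rho}+\beta}{1-\rho}\Bigr)\ .
\]
\end{theorem}

\begin{proof}
The claims about direct routing, the energy cap and the message size follow from the description.
A stage with $M$ packets lasts $M+\cO(n+\eta M)$ rounds, and a light phase has $\cO(\log(2+m/n))$ stages.
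So there is an absolute constant $C\ge 1$ such that a light phase consists of $m$ deliveries and at most
\begin{equation}
\label{eqn:light}
C\eta m+Cn\ln\Bigl(2+\frac mn\Bigr)
\end{equation}
void rounds.
In particular, a light phase lasts $\cO(n^2)$ rounds.

Let the tail of a light phase be the whole phase, and let the tail of a finite heavy phase be the tail of its epoch.
By Lemma~\ref{lem:epoch}, the phases satisfy the assumptions of Lemma~\ref{lem:accounting} with $V,W=\cO(n^2)$.
This gives the bound on the queue size.
For $\delta=1-\rho>0$, it also gives the latency bound
\begin{equation}
\label{eqn:fallback}
\cO\bigl((n^2+\beta)/\delta\bigr)\ .
\end{equation}

Put $C_0=4C$ and suppose that $\delta\ge C_0\eta$.
We use the inequality $\ln z\le z/\theta+\ln\theta$, valid for positive $z$ and~$\theta$, with $z=2+m/n$ and $\theta=4C/\delta$.
It shows that \eqref{eqn:light} is at most
\[
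\frac{\delta m}{2}+G\ ,\qquad\text{where}\quad G=n+Cn\ln\frac{4C}{\delta}\ .
\]
So a light phase with $m\le 2G/\delta$ has at most $2G$ void rounds.
A light phase with $m>2G/\delta$ has at most $\delta m$ void rounds, which is at most a $\delta$ fraction of its length.

Let $m^*=4G/\delta+\beta$.
We claim that a phase preceded only by light phases has at most $m^*$ old packets.
We may assume that it has more than $2G/\delta$.
Take the latest earlier phase with at most $2G/\delta$ old packets; it exists because the first phase has none.
Let $t$ be the number of rounds from the start of that phase to the start of the one considered.
At most $2G+\delta t$ of these rounds are void.
The number of old packets is therefore at most
\[
\frac{2G}{\delta}+(\rho t+\beta)-(t-2G-\delta t)=\frac{2G}{\delta}+2G+\beta\le m^*\ .
\]

If $m^*\le n^2$, then by induction all the phases are light.
Each lasts at most $\frac32m^*+G\le 2m^*$ rounds.
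A packet is delivered in the phase that follows its injection, so the latency is at most $4m^*$, which is within the stated bound.

If $m^*>n^2$, we use $G=\cO(n/\delta)$ and $1/\delta=\cO(\log n)$ to obtain $n^2<\beta+\cO(n\log^2 n)$.
Then either $\beta\ge n^2/2$ or $n$ is bounded by an absolute constant.
In both cases $n^2=\cO(\beta)$, so \eqref{eqn:fallback} is $\cO(\beta/\delta)$, which is again within the stated bound.

It remains to bound the latency by $C_\rho(n+\beta)$ when $\delta<C_0\eta$.
Since $\eta$ tends to $0$ as $n$ grows, this inequality bounds $n$ by a function of~$\rho$.
The claim then follows from~\eqref{eqn:fallback}.
\end{proof}

For a fixed $\rho$, latency $\cO(n+\beta)$ is optimal under energy cap~$3$.
In the execution without injections, some station is off during the first $\lfloor(n-1)/3\rfloor$ rounds.
It remains off in these rounds if a packet addressed to it is injected into another station in the first round.
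Also, $\lfloor\beta\rfloor$ packets injected together need $\lfloor\beta\rfloor$ rounds to be delivered.

\section{Conclusion}

At injection rate~$1$, energy cap~$3$ and one control bit per message suffice for queues of the same order as on a channel without restrictions.
The leading constant is not determined: with $\cO(\log n)$ control bits, our bounds place the coefficient of $n^2$ between $\frac12$ and~$14$.

Our linear latency bound uses energy cap~$3$ and $\cO(\log n)$ control bits.
We do not know whether a universal algorithm can have linear latency with energy cap~$2$, or with a constant number of control bits.
We also leave open whether the last bound of Theorem~\ref{thm:latency} can be attained without the assumption $1-\rho\ge C_0\eta$.
The question in~\cite{CHJKK} about linear latency of plain-packet algorithms is not addressed here.

\end{document}
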